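# Chained Diagonal Evaluation: The Rotation–Depth Trade-off for Generic Matrix–Vector Products in the CKKS Slot Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The baby-step giant-step (BSGS) method applies a public $n\times n$ matrix to a packed encrypted vector with about $2\sqrt n$ rotations and one multiplicative level. We determine how much further levels can save in the slot model, whose operations are slotwise arithmetic and cyclic rotations of $n$ slots. With $L$ levels, every $n\times n$ matrix over every commutative ring can be applied exactly with
$$\sqrt{2(1+1/L)\,n}+O(n^{1/4})$$
rotations. A generic real or complex matrix needs $\sqrt{2(1+1/L)\,n}-O(1)$.

The result extends to the setting of the BHDR construction for encrypted Kernel SHAP. There the matrix is $d\times K$, a hoisted rotation costs $c_1$, and an ordinary rotation costs $c_2\ge c_1$. Let $d,K\le n$ and $n$ be powers of two with $D=dK/n\ge1$. The optimal cost for a generic real or complex matrix is
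$$2\sqrt{c_1\Big(c_2-\tfrac{L-1}{2L}c_1\Big)D}\;+\;O\big(c_2(D^{1/4}+\log n)\big).$$

At BHDR's slot count $n=16384$, a generic real square matrix needs exactly 254 rotations in one level and between 220 and 223 in two. A generic real $50\times390$ matrix needs exactly 13 rotations in one level if the non-output slots are unconstrained. BHDR uses 51 for this shape. We count operations and make no claim about running time.

**Keywords:** homomorphic encryption, CKKS, BSGS, hoisting, rotation lower bounds, difference sets.

## 1 Introduction

A rotation moves data between the slots of a ciphertext and requires a key switch. Rotations are therefore a principal cost of encrypted linear algebra. The BHDR construction of Alissaei [1] ends an encrypted Kernel SHAP computation by applying a public $50\times390$ regression matrix in $16384$ slots. It uses 51 rotations and one level, and it tunes its BSGS split to the different prices of hoisted and ordinary rotations. We ask for the optimum over all circuits, with any given number of levels.

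**Baseline and contrast.** For matrices without special structure, the best rotation count that we know in the literature is that of BSGS [3], about $2\sqrt D$ for $D$ diagonals. Extra levels are known to help for matrices with sparse factorisations, such as the Fourier matrix [6]. In a related communication model, Wang and Raviv [9] prove a lower bound of $\sqrt{2n}-O(1)$ and leave a factor $\sqrt2$ between it and their algorithm.

**Our contribution.**

1. *A construction that improves on BSGS for arbitrary matrices* (Theorem 6). Each intermediate rotation serves as both a baby step and a giant step. This produces unwanted products of plaintext masks, which we remove exactly by a triangular precomputation.
2. *A matching lower bound at every depth* (Theorem 9), for generic real or complex matrices. For power-of-two dimensions and fixed $c_2/c_1$, the two bounds have ratio tending to 1 when $dK/n$ grows faster than $\log^2n$. Table 1 lists the constants.
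3. *Sharp counts at BHDR's slot count* (Section 6). These include the exact one-level optimum of 13 for a generic matrix of BHDR's shape.
4. *The one-port case of the Wang–Raviv gap* (Corollary 7). Their lower bound is attained up to a factor $1+o(1)$, using $O(\log^2n)$ rounds.

**Table 1.** Optimal leading constants, with $D=dK/n$. The ratio $c_2/c_1=2.7$ is the one reported in [1].

| | $L=1$ (BSGS) | $L=2$ | $L=3$ | $L\to\infty$ |
|---|---|---|---|---|
| Rotations $/\sqrt D$ | $2$ | $\sqrt3$ | $\sqrt{8/3}$ | $\sqrt2$ |
| Cost $/(c_1\sqrt D)$ at $c_2=2.7c_1$ | 3.29 | 3.13 | 3.08 | 2.97 |

**Scope.** The lower bounds concern exact computation of generic matrices. They apply to any method that accepts an arbitrary matrix, as BSGS does. They do not exclude savings for a particular Kernel SHAP matrix, or from operations outside the slot model. Our cost does not charge for the larger modulus that extra levels require. For rectangular matrices, the non-output slots may hold partial sums, which an application may need to hide.

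## 2 Background

### 2.1 Slot Circuits

Let $\mathbb F$ be a commutative ring, and index the slots of $v\in\mathbb F^n$ by $\mathbb Z_n$. The rotation $X^k$ is defined by $(X^kv)_l=v_{l+k}$. A *mask* is a public diagonal matrix. For a mask $m$ we have $X^km=m'X^k$, where $m'$ is a rotated copy of $m$.

**Definition 1.** A *slot circuit* is a straight-line program whose wires carry vectors in $\mathbb F^n$. Its input wire $x$ has level 0. It holds $y\in\mathbb F^K$ in slots $0,\dots,K-1$ and zeros elsewhere. There are three kinds of gates:

- A sum of two wires, addition of a public vector, or multiplication by a public scalar. The result has the largest level of the operands.
- Multiplication by a mask, or a slotwise product of two wires. The result has level one more than the largest level of the operands.
- A rotation, which preserves the level.

Every gate is assumed to feed the output wire, whose level is the *depth*. The circuit *computes* $M\in\mathbb F^{d\times K}$ if $d$ designated slots of the output hold $My$ for all $y$.

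Throughout, $d,K\le n$. Free scalars strengthen the lower bounds. The constructions use only integer scalars. A statement holds for *generic* $M$ if it holds outside the zero set of some nonzero polynomial in the entries of $M$.

### 2.2 Rotation Cost

Rotations of the same ciphertext can share a decomposition, a technique called hoisting [3, 4]. Fix $0<c_1\le c_2$. A circuit that applies $R$ rotations to $H$ distinct wires has
$$\operatorname{cost}=c_1R+(c_2-c_1)H .$$
The first rotation of a wire thus costs $c_2$, and each further one costs $c_1$. For BSGS this is the objective used in [1], plus the one shared decomposition. With $c_1=c_2=1$ it is the rotation count. For depth $L\ge1$ put
$$\theta=\frac{L-1}{2L},\qquad \kappa=c_2-\theta c_1 .$$
Then $0\le\theta<1/2$ and $c_1/2\le\kappa\le c_2$.

### 2.3 Why Improving on BSGS Is Non-Trivial

A *band of width $D$* is an operator $G=\sum_{\delta=0}^{D-1}g_\delta X^\delta$ in which each $g_\delta$ is a mask. Every $n\times n$ matrix is a band of width $n$ [2]. If $r_1r_2\ge D$, BSGS writes
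$$Gx=\sum_{j<r_2}X^{jr_1}\sum_{i<r_1}m_{j,i}X^ix ,$$
which uses $r_1+r_2-2$ rotations and one level.

BSGS has one mask for each pair consisting of a baby step and a giant step. With $L$ levels one could divide the rotations into $L+1$ groups and have a mask for each pair in different groups. There are two obstacles. Almost all these pairs must supply different diagonals of the band. Also, data passes through several masks in succession, so the operator is no longer linear in the masks.

## 3 Our Construction

### 3.1 Chain Circuits

A *chain circuit* consists of chains $j=0,\dots,J-1$. Chain $j$ has a level $\ell_j$, integer *positions* $s_{j,0}=0,s_{j,1},\dots,s_{j,q_j}$, an *entry shift* $\alpha_j$ and an *exit shift* $\gamma_j$. Whenever $\ell_i<\ell_j$, there is an *edge* $e:(i,b)\to(j,a)$ for all $0\le b\le q_i$ and $0\le a\le q_j$. It carries a mask $m_e$, possibly zero. The wires are
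$$w_{j,0}=X^{\alpha_j}x+I_{j,0},\qquad w_{j,a}=X^{s_{j,a}-s_{j,a-1}}w_{j,a-1}+I_{j,a}\quad(a\ge1),$$
where
$$I_{j,a}=\sum_{e:(i,b)\to(j,a)}m_e\,w_{i,b}.$$
The output is
$$\sum_{j:\,\ell_j\ge1}\Big(X^{\gamma_j-s_{j,q_j}}w_{j,q_j}-X^{\alpha_j+\gamma_j}x\Big).\tag{1}$$

Each chain carries a copy of the input for later chains to read. It also accumulates contributions from earlier chains, and the copy is subtracted at the exit. By induction $w_{j,a}$ has level at most $\ell_j$, so the depth is at most $\max_j\ell_j$.

A *path* $\pi$ is a sequence of $h\ge1$ edges $e_r:(j_{r-1},b_r)\to(j_r,a_r)$ with $a_r\le b_{r+1}$ for $r<h$. Its *shift* is the integer
$$\delta(\pi)=\alpha_{j_0}+\gamma_{j_h}+\sum_{r=1}^h\big(s_{j_{r-1},b_r}-s_{j_r,a_r}\big).\tag{2}$$

**Lemma 1.** *The output (1) equals $\sum_\pi m_\pi X^{\delta(\pi)}x$, where $m_\pi$ is a product of fixed rotations of the masks $m_{e_1},\dots,m_{e_h}$ on $\pi$.*

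*Proof.* Unrolling one chain gives
$$w_{j,b}=X^{\alpha_j+s_{j,b}}x+\sum_{a\le b}X^{s_{j,b}-s_{j,a}}I_{j,a}.\tag{3}$$
Hence (1) equals $\sum_{j,a}X^{\gamma_j-s_{j,a}}I_{j,a}$. Substitute the definition of $I_{j,a}$ and (3) repeatedly. The process ends because levels decrease, and it produces one term for each path. Moving all rotations to the right of the masks gives the exponent (2). □

### 3.2 Choice of Shifts

Let $q$ be a prime power and $Q=q^2+q+1$. By Singer's theorem [11] there are integers $0=s_0<s_1<\dots<s_q<Q$ whose differences cover all residues modulo $Q$. Give every chain these positions.

Number the chains in order of nondecreasing level. Let $\nu_j$ be the number of chains of level less than $\ell_j$, and set
$$T=\sum_j\nu_j,\qquad \alpha_j=Qj,\qquad \gamma_j=Q\sum_{j'>j}\nu_{j'}.\tag{4}$$
Thus $T$ counts the pairs of chains with different levels. Entry shifts increase with $j$ and exit shifts decrease. This ordering makes the equations for the masks triangular.

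**Lemma 2.** *With the shifts (4):*

*(a) Every integer in $[0,Q(T-1)]$ is the shift of a single edge.*

*(b) A path $\pi=(e_1,\dots,e_h)$ with $h\ge2$ satisfies $-Q<\delta(\pi)<\min_r\delta(e_r)$.*

*Proof.* (a) For fixed $j$, the values $(\alpha_i+\gamma_j)/Q$ with $i<\nu_j$ form an interval of $\nu_j$ integers. These intervals partition $\{0,\dots,T-1\}$. Given $\delta\in[0,Q(T-1)]$, write $\delta=Q\tau+s_b-s_a$. Since $|s_b-s_a|<Q$, we have $-1<\tau<T$. So $Q\tau=\alpha_i+\gamma_j$ for some pair with $\ell_i<\ell_j$, and the edge $(i,b)\to(j,a)$ has shift $\delta$.

(b) Regroup (2) as
$$\delta(\pi)=\alpha_{j_0}+\gamma_{j_h}+s_{b_1}+\sum_{r<h}(s_{b_{r+1}}-s_{a_r})-s_{a_h}.$$
Every term except the last is nonnegative, so $\delta(\pi)>-Q$. Next, for each $r$,
$$\delta(e_r)-\delta(\pi)=(\alpha_{j_{r-1}}-\alpha_{j_0})+(\gamma_{j_r}-\gamma_{j_h})-\sum_{t\ne r}(s_{b_t}-s_{a_t}).$$
We have $j_0<\dots<j_h$, and $\nu_{j_t}\ge1$ for $t\ge1$. The first bracket is therefore at least $(r-1)Q$, and the second is at least $(h-r)Q$. The sum is at most $(h-1)(Q-1)$. Hence $\delta(e_r)-\delta(\pi)\ge h-1>0$. □

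### 3.3 Offline Computation of the Masks

**Proposition 3.** *Suppose $1\le D\le Q(T-1)$. Over any commutative ring, every band of width $D$ is computed by the chain circuit of Section 3.2 plus a correction that uses $2q$ rotations and one level. The rotations do not depend on the band, and fewer than $D+Q$ masks are nonzero.*

*Proof.* For each $0\le\delta<D$ choose an edge $e_\delta$ of shift $\delta$, using Lemma 2(a). Give all other edges the zero mask. Group the terms in Lemma 1 by their integer shift, without reducing modulo $n$.

By Lemma 2(b), all nonzero terms have shifts in $(-Q,D)$. For $0\le\delta<D$, the coefficient of $X^\delta$ is a rotation of $m_{e_\delta}$ plus an expression in the masks $m_{e_{\delta'}}$ with $\delta'>\delta$. Proceeding from $\delta=D-1$ down to $0$, choose $m_{e_\delta}$ so that this coefficient equals $g_\delta$. No division is needed.

The remaining terms have shifts in $(-Q,0)$. Compute them separately by BSGS, with baby steps $X^{-i}$ and giant steps $X^{-(q+1)j}$ for $0\le i,j\le q$, and subtract the result. □

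### 3.4 Size of the Masks

Over $\mathbb R$ or $\mathbb C$, a triangular solve can produce large numbers. Scaling the target prevents this. For a family of masks write $\|g\|=\sum_\delta\|g_\delta\|_\infty$.

**Proposition 4.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Consider any chain circuit, with shifts read either in $\mathbb Z$ or in $\mathbb Z_n$. For each $\delta$ in a set $\Delta$ let $e_\delta$ be an edge of shift $\delta$, and let all other masks be zero. Suppose $g=(g_\delta)_{\delta\in\Delta}$ has $\|g\|\le1/6$. Then there are masks with $\|m\|\le1/4$ for which the coefficient of $X^\delta$ is $g_\delta$ for all $\delta\in\Delta$.*

*With these masks, $\|w_{j,a}\|_\infty\le\frac43\|x\|_\infty$. An error $\eta$ added to one wire $w_{j,a}$ changes (1) by at most $\frac43\|\eta\|_\infty$.*

*Proof.* The equations read $\rho(m)+\Psi(m)=g$. Here $\rho$ is an isometry that rotates each mask, and $\Psi$ collects the paths of length at least 2. A path is determined by its edges, so the paths of length $h$ contribute total norm at most $\|m\|^h$.

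On the ball $\|m\|\le1/4$ we get $\|\Psi(m)\|\le\sum_{h\ge2}4^{-h}=1/12$. Replacing one factor at a time shows that $\Psi$ has Lipschitz constant at most $\sum_{h\ge2}h4^{1-h}=7/9$ there. So $m\mapsto\rho^{-1}(g-\Psi(m))$ is a contraction of the ball into itself, and it has a fixed point. The last two claims follow from the same expansion, since $\sum_{h\ge0}4^{-h}=4/3$. □

For a general band, take an integer $\lambda\ge\max(1,6\|g\|)$, compute $G/\lambda$, and multiply the output by $\lambda$. Wire errors are then amplified by at most $4\lambda/3$.

### 3.5 Rectangular Matrices

The following reduction is a form of replicated packing [5, 7]. It gives each copy of the input a different set of rows.

**Lemma 5.** *Let $d,K,n$ be powers of two with $D=dK/n\ge1$. Computing a $d\times K$ matrix reduces to computing one band of width $D$, with $\log_2(n/D)$ further rotations and no further level.*

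*Proof.* With $\log_2(n/K)$ rotate-and-add steps, form $\tilde x$ with $\tilde x_l=y_{l\bmod K}$. Every slot is uniquely $l=aK+Df+b$ with $0\le a<n/K$, $0\le f<K/D$ and $0\le b<D$. Set
$$g_\delta(l)=M_{aD+b,\ (Df+b+\delta)\bmod K}\qquad(0\le\delta<D).$$
Apply $\sum_{f<K/D}X^{Df}$ to $G\tilde x$, using $\log_2(K/D)$ rotate-and-add steps. As $f$ and $\delta$ vary, $Df+b+\delta$ takes each residue modulo $K$ once. Slot $aK+b$ therefore holds $(My)_{aD+b}$. □

## 4 Complexity Analysis

**Theorem 6 (Upper bound).** *Suppose either that $d=K=n$, or that $d,K,n$ are powers of two with $dK\ge n$. Put $D=dK/n$. For every $L\ge1$, every $d\times K$ matrix over a commutative ring is computed by a slot circuit of depth at most $L$ with*
$$\operatorname{cost}\le2\sqrt{c_1\kappa D}+c_2\big(24D^{1/4}+\log_2(n/D)\big).$$
*In particular, $\sqrt{2(1+1/L)n}+24n^{1/4}$ rotations suffice for every $n\times n$ matrix.*

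*Proof.* By Section 2.3 and Lemma 5 it suffices to compute a band of width $D$. For a prime power $q$ put
$$z=\frac{\sqrt D}{q},\qquad k=\Big\lceil z\sqrt{c_1/\kappa}\Big\rceil,\qquad k_0=\Big\lceil z\sqrt{\kappa/c_1}-\theta z\sqrt{c_1/\kappa}\Big\rceil+2 .$$
The argument of the last ceiling is nonnegative because $\kappa\ge\theta c_1$. Use $k_0$ chains of level 0, and spread $k$ further chains as evenly as possible over levels $1,\dots,L$.

*Correctness.* If level $\ell$ has $k_\ell$ chains, then $\sum_{\ell\ge1}k_\ell^2\le k(k/L+1)$. Therefore
$$T=k_0k+\tfrac12\Big(k^2-\sum_{\ell\ge1}k_\ell^2\Big)\ge k\big(k_0+\theta k-\tfrac12\big)\ge k\Big(z\sqrt{\kappa/c_1}+\tfrac32\Big)\ge z^2+1 .$$
So $Q(T-1)\ge q^2z^2=D$, and Proposition 3 applies.

*Cost.* Pay $c_2-c_1$ once for the input wire of the band, after which each of its rotations costs $c_1$. A chain of level 0 consists of $q+1$ such rotations. Any other chain uses two of them, together with $q+1$ rotations of cost at most $c_2$. Including the correction, the total is at most
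$$(q+1)(c_1k_0+c_2k)+2c_1k+(2q+1)c_2 .$$
The definitions give
$$c_1k_0+c_2k\le2z\sqrt{c_1\kappa}+4c_2,\qquad 2c_1k\le c_2(3z+2).\tag{5}$$
The total is thus at most $2\sqrt{c_1\kappa D}+c_2(5z+6q+7)$. Let $q$ be the power of two with $D^{1/4}<q\le2D^{1/4}$. Then $z<D^{1/4}$ and $5z+6q+7\le24D^{1/4}$. □

**All-to-all encode.** In the one-port model of [9], each of $n$ processors holds one entry of a vector $x$ over a finite field and wants one entry of $Mx$. In each round, every processor sends one message and receives one. Let $C_1$ be the number of rounds, and let $C_2$ be the sum over rounds of the longest message length. An algorithm is *universal* if its schedule does not depend on $M$.

Every universal linear algorithm has $C_2\ge\sqrt{2n}-O(1)$ [9, Lemma 2]. The algorithm of [9] has $C_1=\log_2n$ and $C_2=2\sqrt n-2$ when $n$ is a power of 4.

**Corollary 7.** *For $0<\varepsilon\le1$ there is a universal linear one-port algorithm with $C_2\le(1+\varepsilon)\sqrt{2n}+O(1/\varepsilon)$ and $C_1=O(\varepsilon^{-1}\log n+\varepsilon^{-2})$.*

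*Proof.* Let processor $l$ simulate slot $l$ of the circuit above, with $D=n$, $c_1=c_2=1$ and $q$ left free. Rotations of available wires by a common offset fit in one round, and $C_2$ is at most the number of rotations. Put $J=k_0+k$ and schedule as follows.

1. Form the entries $X^{Qj}x$ by doubling. This takes $J-1$ rotations in $\lceil\log_2J\rceil$ rounds.
2. Advance all chains of a level together, level by level. This takes $qJ$ rotations in at most $q(L+1)$ rounds.
3. Form $o_j=X^{-s_q}w_{j,q}-X^{\alpha_j}x$ for all chains of positive level. This takes $k$ rotations in one round.
4. Form $\sum_jX^{\gamma_j}o_j$. Within a level the $\gamma_j$ are an arithmetic progression, so repeated pairing of neighbours uses one offset per round. This takes at most $k$ rotations in $O(L\log J)$ rounds.
5. Apply the correction, with $2q$ rotations in $2q$ rounds.

By (5),
$$C_2\le(q+3)J+2q\le(1+3/q)\sqrt{2(1+1/L)n}+O(q).$$
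Take $L$ and a power of two $q$ to be sufficiently large and of order $1/\varepsilon$. □

## 5 Lower Bounds

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Each wire $v$ is a vector of polynomials in $y$, and we write $\dot v$ for its homogeneous linear part. Call the input and the results of rotations *sources*. Call the rotated wires and the output *sinks*.

**Lemma 8 (Normal form).** *Every wire satisfies $\dot v=\sum_um_{v,u}\dot u$. The sum runs over the sources $u$ that are computed no later than $v$ and have level at most that of $v$. Each $m_{v,u}$ is a mask, and it is a scalar if $u$ and $v$ have equal levels.*

*Proof.* Use induction on the gates. The claim is trivial for a source, and it is preserved by sums, public additions and scalar multiples. A slotwise product $v\odot v'$ has linear part $v(0)\odot\dot v'+v'(0)\odot\dot v$, where $v(0)$ is the value of $v$ at $y=0$. Both this gate and a mask multiplication raise the level above that of every source in the resulting expression. □

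**Theorem 9 (Lower bound).** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $L\ge1$. For generic $M\in\mathbb F^{d\times K}$, every slot circuit of depth at most $L$ that computes $M$ has*
$$\operatorname{cost}\ge2\sqrt{\frac{c_1\kappa\,dK}{n+4}}-c_1-c_2 .$$

*Proof.* The *shape* of a circuit records the order and levels of its sources and sinks, the sink and offset of each rotation, and the output slots. Only finitely many shapes have cost below a given number.

For a fixed shape, $M$ is a polynomial function of the coefficients that Lemma 8 assigns to the sinks. These involve at most
$$nP+(R+1)(H+1)$$
parameters, where $P$ counts the source–sink pairs in which the source has strictly lower level.

To bound $P$, assign the output level $L$ and give it a dummy source of level $L$. This does not decrease $P$. There are now $R'=R+2$ sources, and each sink has its own source at the same level. Let $h_\ell$ be the number of sinks of level $\ell$, and put $H'=\sum_{\ell=1}^Lh_\ell\le H+1$. By Cauchy–Schwarz,
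$$P\le\sum_{\ell=1}^Lh_\ell\Big(R'-\sum_{\ell'\ge\ell}h_{\ell'}\Big)=R'H'-\tfrac12\Big(H'^2+\sum_{\ell=1}^L h_\ell^2\Big)\le H'\big(R'-(1-\theta)H'\big).$$
Let
$$W=\operatorname{cost}+c_1+c_2=c_1R'+(c_2-c_1)(H+1).$$
The arithmetic–geometric mean inequality gives
$$W\ge c_1\big(R'-(1-\theta)H'\big)+\kappa H'\ge2\sqrt{c_1\kappa P}.$$
Since $R\ge H$, we also have $W\ge c_1(R+1)$ and $W\ge c_2(H+1)\ge\kappa(H+1)$. The number of parameters is therefore at most $(n+4)W^2/(4c_1\kappa)$.

If the claimed bound fails, this number is less than $dK$. The $dK$ entries of $M$ are then polynomials in fewer than $dK$ variables, so they satisfy a nonzero polynomial relation. The product of these relations over the finitely many offending shapes defines the exceptional set. □

**Remark 1.** The exceptional set is closed. A generic matrix is therefore not even a limit of matrices whose circuits beat the bound. This gives no quantitative statement at a fixed precision.

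## 6 Bounds at the BHDR Parameters

### 6.1 Square Matrices in Two Levels

The error term in Theorem 6 is too large to show a gain at $n=16384$. A different choice of positions does show one.

**Proposition 10.** *Let $n=n_0n_1+n_1n_2+n_0n_2$, where $n_0,n_1,n_2$ are positive integers with greatest common divisor 1. Every real or complex $n\times n$ matrix is computed in depth 2 with at most $n_0+n_1+n_2$ rotations.*

*Proof.* Let $v_0=(1,0)$, $v_1=(1,1)$ and $v_2=(0,1)$. The centrally symmetric hexagon $\sum_j[0,n_j]v_j$ tiles the plane under the lattice $\Lambda$ generated by $n_0v_0+n_1v_1$ and $n_1v_1+n_2v_2$. These generators have determinant $n$, and their entries have greatest common divisor 1. Hence $\mathbb Z^2/\Lambda\cong\mathbb Z_n$. Let $\bar v_j$ be the image of $v_j$, and put $S_j=\{0,\dots,n_j-1\}\bar v_j$.

The hexagon is a union of three parallelograms with integer vertices, one with sides $n_iv_i,n_jv_j$ for each $i<j$. Each pair $v_i,v_j$ is a basis of $\mathbb Z^2$ in which $\xi=(1/3,2/3)$ has no integer coordinate. The integer points $p$ with $p+\xi$ in that parallelogram thus form a translate of
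$$\{0,\dots,n_i-1\}v_i+\{0,\dots,n_j-1\}v_j .$$
Every class modulo $\Lambda$ meets one of these three sets. After a common translation we obtain $t_1,t_2$ with
$$\mathbb Z_n=(S_0+S_2)\cup(t_1+S_0+S_1)\cup(t_2+S_1+S_2).\tag{6}$$

Use three chains, where chain $j$ has level $j$ and positions $0,\bar v_j,\dots,(n_j-1)\bar v_j$. Set
$$\alpha_0=0,\qquad\alpha_1=t_2,\qquad\gamma_1=t_1+(n_1-1)\bar v_1,\qquad\gamma_2=(n_2-1)\bar v_2 .$$
Since $(n_j-1)\bar v_j-S_j=S_j$, the edge shifts are exactly the three sets in (6). Proposition 4 with $\Delta=\mathbb Z_n$, together with scaling, yields every matrix.

Chain 0 uses $n_0-1$ rotations, and chain 1 uses $n_1+2$. No chain reads chain 2, so its entry term and the matching subtraction in (1) can be omitted. Its exit rotation is trivial, which leaves $n_2-1$ rotations. □

The triple $(86,78,59)$ gives $n=16384$ and 223 rotations. For a generic matrix of this size, Theorem 9 requires more than $253.9$ rotations at $L=1$ and more than $219.6$ at $L=2$. BSGS with a $128\times128$ split uses 254.

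### 6.2 The Regression Step

For the regression of [1] we have $dK/n\approx1.2$. The cost then comes mostly from spreading the input and collecting the output, and a finer count is needed.

**Theorem 11.** *Let $n=16384$. Every real $50\times390$ matrix is computed in depth 1 with 13 rotations and four masks, with the result in slots $0,\dots,49$. For a generic such matrix, no circuit of depth 1 uses fewer rotations, whatever its output slots.*

*Proof of the upper bound.* Four rotate-and-add steps place $y_k$ in the slots $452j+k$ for $0\le j<16$. Apply a band of width 4, which takes two rotations. Then apply $\sum_{f<128}X^{64f}$, which takes seven.

It remains to choose the band. Since $452\equiv4\pmod{64}$, each entry $(i,k)$ determines unique $0\le j<16$ and $0\le\delta<4$ such that
$$452j+k=i+64f+\delta$$
for an integer $f$. Here $-52\le64f\le7169$, so $0\le f<128$. Set $g_\delta(i+64f)=M_{ik}$, and set all other mask entries to zero. No mask entry is assigned twice, because its slot and $\delta$ determine $i$ and $k$. Slot $i$ of the result is $\sum_kM_{ik}y_k$. □

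The lower bound is proved in Appendix A.

**Table 2.** Rotation counts for generic real matrices at $n=16384$.

| Shape | Depth | BSGS, or BHDR [1] | Upper bound | Lower bound |
|---|---|---|---|---|
| $50\times390$ | 1 | 51 | 13 | 13 |
| $16384\times16384$ | 1 | 254 | 254 | 254 |
| $16384\times16384$ | 2 | 254 | 223 | 220 |

## 7 Related Work

**Homomorphic linear maps.** The diagonal method, its BSGS form and hoisting are due to Halevi and Shoup [2, 3]. Double hoisting [4] lowers the price of individual rotations, and triple hoisting [8] reduces the number of keys. These are depth-1 circuits, so Theorem 9 applies to their rotation counts. Trade-offs between levels and rotations for the Fourier matrix [6] rely on its factorisation. Theorem 6 assumes no structure.

**Replicated packing.** GAZELLE [5] and Cachemir [7] use spare slots to reduce the number of diagonals. The order $\sqrt{dK/n}+\log n$ is already reached by such packings, and Lemma 5 and the circuit in Theorem 11 are instances of this idea. Our additions are the optimal leading constant and the exact lower bound of 13.

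**Lower bounds.** Wang and Raviv [9] count coding schemes to obtain $\sqrt{2n}-O(1)$ over finite fields. Theorem 9 uses the same principle and adds the dependence on depth and hoisting, through a Turán-type count. Bkakria et al. [10] use subset sums of offsets to show that an output depending on $K$ slots needs $\log_2K$ rotations. For $K=390$ this gives 9.

**Polynomial evaluation and coverings.** Paterson and Stockmeyer [12] reduce the nonscalar multiplications for a polynomial of degree $n$ from about $2\sqrt n$ to $\sqrt{2n}+O(\log n)$ by preprocessing its coefficients. They also prove a lower bound by counting parameters. Their algorithm multiplies computed polynomials together, whereas a slot circuit cannot compose two computed operators in one step. Covering an interval by translates of a Singer set is a classical device for difference bases [13]. The tiling in Proposition 10 is related to the tilings used for double-loop networks [14].

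## 8 Conclusion and Future Work

For generic real or complex square matrices in the slot model, the optimal rotation count at depth $L$ is $\sqrt{2(1+1/L)n}+O(n^{1/4})$. BSGS is optimal at one level up to an additive constant. Additional levels save a factor approaching $\sqrt2$, and no more. At the hoisting ratio reported for BHDR, the corresponding saving in weighted cost is just under 10%.

**Open problems.**

1. *The error term.* Can $O(D^{1/4})$ be replaced by $O(\log D)$?
2. *Fixed precision.* Does the lower bound persist for circuits that need only approximate $My$ to a given accuracy?
3. *Running time.* An implementation would show whether the 31 rotations saved in Section 6.1 repay the extra level and the scaling of Section 3.4.

## A Proof of the Lower Bound in Theorem 11

We show that each depth-1 shape with at most 12 rotations has fewer than $50\cdot390=19500$ relevant parameters. The last paragraph of the proof of Theorem 9 then applies.

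**Step 1: Relevant parameters.** Suppose there are $r$ rotations at level 0 and $r'$ at level 1. By adding unused rotations to the normal form, we may assume $r+r'=12$.

Let $u_0=x,u_1,\dots,u_r$ be the sources of level 0, in order. Let $v_0$ be the output, and let $v_1,\dots,v_{r'}$ be the operands of the level-1 rotations, listed in reverse order with repetitions. By Lemma 8,
$$\dot u_s=X^{k_s}\sum_{s'<s}\lambda_{s,s'}\dot u_{s'}\quad(s\ge1),\qquad
\dot v_t=\sum_sm_{t,s}\dot u_s+\sum_{t'>t}\mu_{t,t'}X^{k'_{t'}}\dot v_{t'}.$$
The scalars $\lambda,\mu$ number $\binom{r+1}2+\binom{r'+1}2\le78$.

Let $U_0$ be the input slots and $V_0$ the output slots, and define
$$U_s=(U_0\cup\dots\cup U_{s-1})-k_s,\qquad V_t=(V_0\cup\dots\cup V_{t-1})+k'_t .$$
The vector $\dot u_s$ vanishes outside $U_s$. Only the slots $V_t$ of $\dot v_t$ can affect the result. Hence only the entries of $m_{t,s}$ in $U_s\cap V_t$ matter.

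Put $p_l=\#\{s:l\in U_s\}$ and $p'_l=\#\{t:l\in V_t\}$. The number of relevant parameters is at most $78+\sum_lp_lp'_l$.

**Step 2: A doubling bound.** We claim that
$$E:=\sum_{l:\,p_l\ge1}2^{p_l}\le390\cdot2^{r+1},\qquad E':=\sum_{l:\,p'_l\ge1}2^{p'_l}\le50\cdot2^{r'+1}.\tag{7}$$
With $U_0$ alone, the first sum is $780$. Each later set $U_s$ has the same size as the union $U$ of its predecessors. Adding it doubles the terms in $U_s\cap U$ and creates a term equal to 2 for each slot of $U_s\setminus U$.

There are equally many slots in $U\setminus U_s$, and their terms are at least 2 and do not change. So the sum at most doubles. The proof for $E'$ is the same.

**Step 3: Two inequalities.** For positive integers $a,b$,
$$ab\le\tfrac38\,2^a+\tfrac34\,2^b,\tag{8}$$
$$ab\le\tfrac1{16}\,2^a+2\cdot2^b.\tag{9}$$

For (8), note that $a^2\le2^a$ when $a\ne3$, while $3^2=\frac98\,2^3$. The right side of (8) is at least $\sqrt{9/8}\,2^{(a+b)/2}$ by the arithmetic–geometric mean inequality. This settles every case except $a=b=3$, where equality holds.

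For (9), the case $a\le4$ follows from $4b\le2^{b+1}$. If $a=4+j$ with $j\ge1$, we need
$$jb\le2^j+(2^{b+1}-4b).$$
For $b\le2$ this follows from $2j\le2^j$. For $b\ge3$ the bracket is at least $2^{b-1}$, and (8) gives $jb\le\frac382^b+\frac342^j$.

**Step 4: The splits.** We always have $p_l\le r+1$ and $p'_l\le r'+1$. Also $\sum_lp_l\le E/2$ and $\sum_lp'_l\le E'/2$. Together with (7)–(9), these give the following bounds.

| $r$ | Bound on $\sum_lp_lp'_l$ | Value at most |
|---|---|---|
| $0,1,2$ | $(13-r)E/2$ | 17160 |
| $3$ | $2E+E'/16$ | 15680 |
| $4$ | $\frac34E+\frac38E'$ | 18960 |
| $5$ | $\frac38E+\frac34E'$ | 18960 |
| $6$ | $E/16+2E'$ | 15920 |
| $7,\dots,12$ | $(r+1)E'/2$ | 12800 |

Every shape therefore has at most $18960+78=19038<19500$ relevant parameters. □
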